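# Zeroth-Order Multi-Objective Optimization with a Different Unknown Metric for Each Objective

Claude

*Autonomous unpublished manuscript*

**Abstract:** The objectives of a black-box problem can be ill-conditioned in different, unknown directions, so that no change of variables suits all of them. We show that these geometries can be learned from exact function values at a cost polylogarithmic in the conditioning. Consider $M$ non-convex, globally Lipschitz, smooth objectives on $\mathbb R^d$ that cannot all be decreased by more than $\Delta$. Our randomized algorithm returns, with high probability, a point that is no worse than the initial point in any objective and whose multi-objective Newton-type decrement is at most $\epsilon$. This holds simultaneously for every choice of matrices $A_i\succeq\mu I$ that bound the curvatures of the individual objectives, and the algorithm knows none of these matrices. It evaluates the objective vector $\tilde O(\sqrt M\,d\Delta/\epsilon^2+Md^9)$ times. The Euclidean Lipschitz and smoothness constants and $\mu$ enter only through logarithms. For fixed $M$, the first term matches, up to logarithms, the standard bound for a method that is given the matrices. We also treat stochastic objectives with smooth samples and sub-Gaussian gradient noise.

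**Keywords:** multi-objective optimization; zeroth-order optimization; covariance adaptation; query complexity

**MSC:** 90C29; 90C56; 90C26

## 1. Introduction

Multi-objective optimization (MOO) looks for points at which several objectives cannot be improved together. When only function values are available, a method must choose the distribution from which it samples. Li et al. [1] use isotropic Gaussian samples in their stochastic zeroth-order multi-gradient algorithm (SZMG). They compare it with ASMG [2], which adapts a diagonal covariance. In their experiments, ASMG converges faster on badly scaled separable functions, while SZMG does better on rotated ones.

This leaves open whether one method can handle both scaling and rotation, with a guarantee for non-convex objectives. With several objectives, the question is not simply one of finding a preconditioner. If two objectives have curvatures $\mathrm{diag}(1,\kappa)$ and $\mathrm{diag}(\kappa,1)$, every common upper bound is at least $\frac\kappa2I$, and the flat directions of both are lost. The relevant metric is $\sum_i\lambda_iA_i$. It depends on the unknown curvature matrices $A_i$ and on the weights $\lambda$, which change during the run.

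This paper gives an algorithm, zeroth-order metric-learning descent (ZMLD), that competes with all choices of the matrices at once. Its contributions are as follows.

- For globally Lipschitz, smooth objectives and exact values, ZMLD reaches Pareto stationarity in the objectives' own metrics without ending worse than it started in any objective. The cost is polylogarithmic in the conditioning. The accuracy-dependent term is linear in $d$, and there is an additive term $\tilde O(Md^9)$ (Theorem 1 and Table 1).
- For such objectives, one second difference that is large in the current metric can always be turned into an improved metric that stays below a constant multiple of every valid curvature bound (Proposition 1). Neither convexity nor continuity of the Hessians is needed.
- For smooth samples with sub-Gaussian gradient noise, the stationarity guarantee extends to the expected objectives (Theorem 2).

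**Table 1.** Exact evaluations of the objective vector that suffice to make the measure (3) at most $\epsilon$ under Assumptions 1 and 2. The notation is in Table 2.

| Method | Matrices $A_i$ | Queries |
|---|---|---|
| Steepest descent [4,5] with finite differences | unknown | $O(\kappa dT)$ |
| Minimizing the model in (4), with finite differences | given | $O(dT)$ |
| ZMLD (this paper) | unknown | $\tilde O(\sqrt m\,dT+Md^9)$ |

**Table 2.** Notation.

| Notation | Meaning |
|---|---|
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert_1$, $\lVert v\rVert_A$ | Euclidean norm, $\ell_1$ norm, $(v^\top Av)^{1/2}$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Operator and Frobenius norms |
| $\mathcal S_M$ | Probability simplex in $\mathbb R^M$ |
| $D_uf(y)$ | $f(y+u)+f(y-u)-2f(y)$ |
| $\kappa$, $T$, $m$ | $L/\mu$, $\max\{1,\Delta/\epsilon^2\}$, $\min\{M,d\}$ |
| $\tilde O$ | Hides powers of the logarithm $\Lambda$ in (6) |

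## 2. Related Work

### 2.1. Gradient-Based MOO

The multi-gradient descent algorithm (MGDA) [3,4] moves against the shortest convex combination of the gradients. Its non-convex complexity is established in [5], and [7] gives the stochastic version underlying SZMG. These analyses use one Euclidean metric. The multi-objective Newton method [6] uses a separate matrix for each objective, but requires the Hessians and assumes that they are positive definite.

### 2.2. Gradient-Free Optimization

For one smooth objective in a known metric, $O(dT)$ exact values suffice [8]. The stochastic case is treated in [9]. The bound $O(dT)$ is tight when $d\gtrsim T\log T$ [10]; see also [11]. Gradient-free MOO methods with guarantees include [1,2] and the Hessian-aware method [12], which mainly concerns convex problems.

### 2.3. Learning a Metric

Covariance adaptation is widely used for one objective [13] and for several [14]. Ye [15] analyzes a log-determinant scheme with Gaussian Hessian estimates for strongly convex functions with Lipschitz Hessians. Kunstner et al. [16] use cutting planes to compete with the best diagonal preconditioner of a strongly convex function. Gao et al. [17] learn a preconditioner for one objective by online learning, and [18] studies ellipsoidal sampling for convex problems. We know of no earlier bound for non-convex MOO with separate unknown metrics that is polylogarithmic in the conditioning.

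Several of our ingredients are classical. The metric update is a Frank–Wolfe step for D-optimal design [19], and it resembles the update in [15]. The weights come from the method of centers [20]; a related product of gains is used in [21]. Recovering second derivatives from the Laplacian by summing over scales is the Littlewood–Paley method [22]. Passing to a violation twice as large until none is found is a doubling argument, as in [23].

## 3. Preliminaries

### 3.1. Problem Setup

We consider
$$\min_{z\in\mathbb R^d}H(z)=(h_1(z),\dots,h_M(z))\tag{1}$$
from an initial point $z_0$. A *query* returns the vector $H(z)$ exactly. The matrix $\nabla H(z)$ has the gradients as its columns. Fix a curvature floor $\mu>0$.

**Definition 1.** A tuple $\mathbf A=(A_1,\dots,A_M)$ of symmetric matrices is *admissible* if $A_i\succeq\mu I$ and
$$|h_i(z+u)-h_i(z)-\nabla h_i(z)^\top u|\le\tfrac12u^\top A_iu\qquad\text{for all }i,z,u.\tag{2}$$

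**Definition 2.** With $A_\lambda=\sum_i\lambda_iA_i$, the *decrement* at $z$ is
$$\theta_{\mathbf A}(z)=\min_{\lambda\in\mathcal S_M}\|\nabla H(z)\lambda\|_{A_\lambda^{-1}}.\tag{3}$$

The decrement vanishes exactly at Pareto stationary points. It is unchanged by an invertible linear change of variables, if the matrices are transformed accordingly.

### 3.2. Multi-Gradient Descent

By the minimax theorem,
$$\tfrac12\theta_{\mathbf A}(z)^2=-\min_u\max_i\left\{\nabla h_i(z)^\top u+\tfrac12u^\top A_iu\right\}.\tag{4}$$
Thus $\theta_{\mathbf A}^2/2$ is the largest common decrease that (2) guarantees. This is the quantity used in [6], with curvature bounds in place of Hessians.

If $\mathbf A$ is given, $O(T)$ steps of (4) reach $\theta_{\mathbf A}\le\epsilon$. If only a Euclidean smoothness constant $L$ is given, MGDA ensures this by making $\min_\lambda|\nabla H\lambda|\le\epsilon\sqrt\mu$, which takes $O(\kappa T)$ steps. Each step costs $O(d)$ queries.

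### 3.3. Zeroth-Order Optimization

Let $P_t\phi(x)=\mathbb E\phi(x+\sqrt t\,\xi)$ with $\xi\sim\mathcal N(0,I)$. For continuous $\phi$ of polynomial growth,
$$\nabla^2P_t\phi(x)=\tfrac1t\,\mathbb E\big[\phi(x+\sqrt t\,\xi)(\xi\xi^\top-I)\big],\qquad \tfrac{d}{dt}P_{2t}\phi=\operatorname{tr}\nabla^2P_{2t}\phi.\tag{5}$$
For symmetric $S$ we have $\operatorname{Var}(\xi^\top S\xi)=2\|S\|_F^2$. Hence $\|\nabla^2P_t\phi(x)\|_F\le\frac{\sqrt2}{t}\|\phi(x+\sqrt t\,\xi)\|_{L^2}$.

## 4. Zeroth-Order Metric-Learning Descent

The algorithm receives $\epsilon$, $\mu$, a failure probability $\delta\in(0,1)$, and the constants $l,L,\Delta$ of Assumptions 1 and 2 below. We replace $h_i(z)$ by $\epsilon^{-2}h_i(\epsilon z/\sqrt\mu)$. In this section and the appendices we can therefore take $\epsilon=\mu=1$. The smoothness constant is then $\kappa$, the gap is at most $T$, and $l$ stands for the rescaled Lipschitz constant $l/(\epsilon\sqrt\mu)$. Set
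$$\Lambda=C_0\log\frac{2dM\kappa T(1+l)}{\delta},\qquad K=e^\Lambda,\tag{6}$$
$$\omega=600d\Lambda,\qquad \eta=(d\Lambda)^{-3},\qquad N=\lceil d^6\Lambda^5\rceil,\qquad n=\lceil d^2\Lambda^4\rceil,$$
$$\gamma=\frac{\min\{d^{-3/2},\sqrt{M/T}\}}{12},\quad \sqrt a=\frac{\gamma}{32\Lambda\omega\sqrt m},\quad \Gamma=16\sqrt m\,\omega a,\quad \tau=\frac{\Gamma}{\Lambda^3},\quad R=\Lambda d^{3/2}\sqrt a.$$
Here $C_0$ is a sufficiently large absolute constant, and $C$ will denote absolute constants independent of $C_0$. In particular, $K$ exceeds every fixed polynomial in $d,M,\kappa,T,l,1/\delta,\Lambda$ that occurs below. Note that $\omega R\le1/384$ and $2/K\le a\le R^2$.

### 4.1. Weights

The algorithm keeps a reference vector $r$ with slacks $s_i=r_i-h_i(z)$, and it works in phases. A phase that starts at $\bar z$ with slacks $\bar s_i>0$ uses
$$f_i(z)=\frac{h_i(z)-h_i(\bar z)}{\bar s_i},\qquad F=\sum_i(f_i+f_i^2),\qquad W=\sum_i\frac1{\bar s_i}.\tag{7}$$
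It decreases $F$ until the vector $f=(f_1,\dots,f_M)$ has norm at least $1/8$. The quadratic term forces each completed phase to increase $\prod_is_i$ by a constant factor. The metric therefore has to be relearned only $\tilde O(M)$ times.

Within a phase, the algorithm keeps a matrix $B\succ0$. **Between updates of $B$, points, steps and Jacobians are expressed in the coordinates $B^{1/2}z$.** We write $J(z)\in\mathbb R^{d\times M}$ for the matrix of gradients of $f$. An *estimate* of $J(z)$ is a forward-difference approximation with Frobenius error at most $\gamma/(8\sqrt M)$. It costs $d+1$ queries.

### 4.2. Search

Let $\tilde J$ be an estimate computed at a recent iterate $z'$, and put $\Sigma=(I+\tilde J\tilde J^\top)^{-1}$. A step $u$ from $z$ is *allowed* if $|u|\le R/d$ and $|f(z+u)|\le1/4$. Its gain is
$$\Psi(u)=\min\{(F(z)-F(z+u))_+,\,n\tau\}$$
if it is allowed, and zero otherwise.

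A *search* draws independent $u_1,u_2,\ldots\sim\mathcal N(0,a\Sigma)$. At the first $k\le n$ with $\max_{j\le k}\Psi(u_j)\ge k\tau$, it takes the best step. If there is no such $k$, it fails.

### 4.3. Metric Update

A pair $(y,u)$ is a *witness of level $\Omega$* if
$$\|D_uf(y)\|_1>\Omega(|u|^2+K^{-2}).\tag{8}$$
To *test* a pair is to check (8) with $\Omega=\omega$. To *scan* $(x,u)$ is to test $(x+2^{-k}u,\,2^{-k}u)$ for $1\le k\le\lceil\log_2K\rceil$.

A *probe* has a center $y$, coefficients $c\in[-1,1]^M$, and a level $\Omega\in[\omega,2K]$. Let $\psi(x)=c^\top D_xf(y)$, and let $\phi(x)$ be $\psi(x)$ clipped to absolute value at most $\Omega(|x|^2+K^{-2})$. If $\phi(x)\ne\psi(x)$, we call $x$ *clipped*. In that case $(y,x)$ is a witness of level $\Omega$.

One sample of a probe draws $t$ with density $1/(20\Lambda t)$ on $[K^{-10},K^{10}]$, and independent $\xi,\xi'\sim\mathcal N(0,I)$. It forms
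$$x=x_0+\sqrt t\,\xi',\qquad X=\frac\chi t\,\phi(x+\sqrt t\,\xi)(\xi\xi^\top-I).\tag{9}$$
The offset $x_0$ and the weight $\chi$ depend on the type of the probe. Given $t$, the offset is independent of $\xi,\xi'$. Each type has a scale $\alpha$ and examines a linear functional $\mathcal L$.

- **Type I.** Here $\alpha=a$ and $\mathcal L\phi=P_a\phi(0)$. Take $x_0=0$ and $\chi=(t/a)\mathbf 1\{t\le a/2\}$.
- **Type II**, for a given $u$ with $|u|\le K$. Here $\alpha=|u|^2+K^{-2}$, $\mathcal L\phi=D_u\phi(0)$, and $x_0=\vartheta u$.
  - If $t\le\alpha$, then $\vartheta=-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and $\chi=4(2\vartheta^2-1)t/\alpha$.
  - If $t>\alpha$, then $\vartheta$ has density $1-|\vartheta|$ on $[-1,1]$, and $\chi=((u^\top\xi')^2-|u|^2)/\alpha$.
- **Type III.** Let $S=I-\Sigma$, and draw independent $u\sim\mathcal N(0,a\Sigma)$ and $v\sim\mathcal N(0,aS)$. Here $\alpha=\sqrt m\,a$, $\mathcal L\phi=\mathbb E\phi(u+v)-\mathbb E\phi(u)$, and $x_0=u+\sqrt\vartheta\,v$.
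  - If $t\le\alpha$, then $\vartheta$ is uniform on $\{0,1\}$, and $\chi=2(2\vartheta-1)t/\alpha$.
  - If $t>\alpha$, then $\vartheta$ is uniform on $[0,1]$, and $\chi=(\xi'^\top S\xi'-\operatorname{tr}S)/(2\sqrt m)$.

The probe takes $N$ independent samples. If some $x+\sqrt t\,\xi$ is clipped, it returns the corresponding witness. Otherwise it computes the entrywise median-of-means estimate $\hat G$ of $\mathbb EX$. It returns $G=2d\hat G/\operatorname{tr}\hat G$ if $|\operatorname{tr}\hat G|\ge\Omega/(30\Lambda)$, and nothing otherwise.

A returned matrix $G$ is called a *cut*. It changes $B$, in the original coordinates, by
$$B\leftarrow B^{1/2}\big((1-\eta)I+\eta G\big)B^{1/2}+\eta WI.\tag{10}$$

To *convert* a witness $(y,u)$ of level $\Omega$, run a Type II probe for $u$ with center $y$, coefficients $\operatorname{sign}(D_uf(y))$, and level $2\Omega$. Repeat with the new witness whenever one is returned.

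**Algorithm 1** Repair after a failed search at $z$

As soon as a witness appears, convert it. As soon as a cut appears, return it.

1. Compute an estimate $J'$ of $J(z)$. If $|(J'-\tilde J)^\top v|>1/2$ for some unit vector $v$, scan $(z,Rv)$ and $(z',Rv)$, and test the two pairs $\big(\frac{z+z'+Rv}2,\frac{z-z'\pm Rv}2\big)$.
2. Put $c=\mathbf 1+2f(z)$, $g=J'c$, and $\beta=\|g\|_\Sigma$. If $\beta\le\gamma$, return the weights $c'=c-\tilde J^\top\Sigma g$.
3. Put $b=-\sqrt a\,\Sigma g/(\Lambda\beta)$ and $y=z+b$. Scan $(z,b)$. For each of $N$ draws $u\sim\mathcal N(0,a\Sigma)$, test $(y,u)$ and scan $(z,b\pm u)$.
4. Run probes of Types I and III with center $y$, coefficients $c/2$, and level $\omega$.

**Algorithm 2** Zeroth-order metric-learning descent (ZMLD)

1. Approximate each $\nabla h_i(z_0)$ within $1/8$. Let $p$ be the shortest convex combination of the approximations, with weights $\lambda$. If $|p|\le1/2$, output $(z_0,\lambda,I)$.
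2. Set $z=z_0-p/(4\kappa|p|)$ and $r=H(z)$.
3. Add $K^{-1/2}$ to every $r_i$. While $\sum_i1/s_i<M/T$, subtract $T/(2M)$ from every $r_i$.
4. Start a phase as in (7), with $B=WI$.
5. While $|f(z)|<1/8$:
   - Recompute $\tilde J$ at $z'=z$ if the phase has just started, $B$ has changed, or $d$ steps have been taken since the last computation.
   - Run a search. If it fails, run Algorithm 1.
   - If a cut is returned, apply (10).
   - If weights $c'$ are returned, put $W'=\sum_ic_i'/\bar s_i$ and output $\hat z=z$, $\hat\lambda_i=c_i'/(\bar s_iW')$, and $\hat B=B/(8W')$.
6. Go to line 3.

The run is aborted if an instruction is undefined or the query bound (12) is exceeded.

## 5. Convergence Analysis

We state the assumptions, two propositions on the metric, and the main theorems. The proofs are in Appendix B.

**Assumption 1.** Each $h_i$ is $l$-Lipschitz on $\mathbb R^d$ and has an $L$-Lipschitz gradient, where $L\ge\mu$.

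**Assumption 2.** For every $z$, $\min_i\,(h_i(z_0)-h_i(z))\le\Delta$.

Assumption 1 makes $(LI,\dots,LI)$ admissible. Assumption 2 holds if a single objective, or a single convex combination of the objectives, has initial gap at most $\Delta$. This is the kind of condition used in [1].

For a given phase, in the normalization of Section 4, let $\mathcal A$ be the set of matrices $\sum_iA_i/\bar s_i$ with $\mathbf A$ admissible. The next two propositions hold throughout the first $K$ queries, outside one event of probability at most $\delta$ that is specified in Appendix A.

**Proposition 1.** *Under Assumption 1, converting a witness of level at least $\omega$ yields a cut after $O(\Lambda N)$ queries. A phase contains at most $2d^3\Lambda^4$ cuts, and at all times*
$$\eta WI\preceq B\preceq4A\qquad\text{for every }A\in\mathcal A.\tag{11}$$

Since $\omega$ is of order $d\Lambda$, Proposition 1 controls the curvature in the learned metric only up to a factor $\tilde O(d)$. Used alone, it would lead to $\tilde O(d^2T)$ queries. The next proposition shows that random steps lose only a factor $\tilde O(\sqrt m)$.

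**Proposition 2.** *Under Assumption 1, after a failed search Algorithm 1 uses $O(\Lambda N)$ queries. It returns either a cut, or weights $c'\in[\frac12,\frac32]^M$ with $|J(z)c'|\le3\gamma$.*

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that queries are exact. ZMLD makes*
$$O\big(\Lambda^7\sqrt m\,dT+\Lambda^{11}Md^9\big)\tag{12}$$
*queries. With probability at least $1-\delta$, it outputs $\hat z$, $\hat\lambda\in\mathcal S_M$ and $\hat B\succ0$ such that, in the original units:*

1. *$h_i(\hat z)\le h_i(z_0)$ for every $i$;*
2. *$\|\nabla H(\hat z)\hat\lambda\|_{\hat B^{-1}}\le\epsilon$;*
3. *$\hat B\preceq\sum_i\hat\lambda_iA_i$ for every admissible tuple $\mathbf A$.*

*In particular, $\theta_{\mathbf A}(\hat z)\le\epsilon$ for all admissible tuples simultaneously.*

We now turn to stochastic objectives $h_i(z)=\mathbb E_wh_i(z,w)$. As in [1], a sample $w$ may be evaluated at several points.

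**Assumption 3.** Every $H(\cdot,w)$ satisfies Assumption 1, and one unknown tuple $\mathbf A$ is admissible for all of them. For some $\lambda\in\mathcal S_M$, we have $\lambda^\top(H(z_0,w)-H(z,w))\le\Delta$ for all $z,w$. For some known $\sigma>0$ and all $i,z,v$,
$$\mathbb E\exp\langle\nabla h_i(z,w)-\nabla h_i(z),v\rangle\le\exp\big(\sigma^2v^\top A_iv/(2d)\big).$$

With this normalization, $\sigma^2$ bounds the total variance in the norm $\|\cdot\|_{A_i^{-1}}$. Noise that is merely bounded by $\sigma_0$ in that norm satisfies the condition with $\sigma=\sqrt d\,\sigma_0$.

**Theorem 2.** *Under Assumption 3, run ZMLD on the average of $q=\lceil C\Lambda\sigma^2/\epsilon^2\rceil$ independent samples. With probability at least $1-2\delta$, the output satisfies $\theta_{\mathbf A}(\hat z)\le2\epsilon$ for the expected objectives, and it is no worse than $z_0$ in any sample-average objective. The number of evaluations of $H(z,w)$ is*
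$$\tilde O\big((1+\sigma^2/\epsilon^2)(\sqrt m\,dT+Md^9)\big).$$

## 6. Discussion

Theorem 1 covers objectives of the form $h_i(z)=g_i(U_iz)$, where each $g_i$ is Lipschitz and $1$-smooth and each $U_i$ is an unknown invertible matrix. One may take $A_i=U_i^\top U_i$, and bounds on the singular values of the $U_i$ enter only through logarithms. Thus neither separability nor a shared coordinate system is needed.

Global Lipschitz continuity matters even though its constant hardly affects the bound. For the function $\sqrt\kappa\,z_1z_2$, both $\mathrm{diag}(1,\kappa)$ and $\mathrm{diag}(\kappa,1)$ satisfy (2). A matrix below both has trace at most $2$, while the curvature is $\sqrt\kappa$. So Proposition 1 fails without a growth condition.

The results have several limitations.

- The additive term and the logarithmic factors are large. This is a complexity result, and we make no claim about practical performance.
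- The iterates are never worse than $z_0$, but the probes query distant points that may be.
- We prove no lower bound. The known tightness of $dT$ [10] concerns high dimensions, where our additive term dominates. We do not know whether the factor $\sqrt m$ is necessary.

## 7. Conclusions

For globally Lipschitz, smooth, non-convex objectives with exact values, Pareto stationarity can be certified in a separate unknown metric for each objective, with polylogarithmic dependence on the conditioning. For a fixed number of objectives, not knowing the metrics costs only logarithmic factors and an additive polynomial in the dimension. Reducing that polynomial, and treating non-smooth samples, remain open.

## Appendix A. Extra Lemmas

Line 3 of Algorithm 2 leaves every slack at least $K^{-1/2}$, because a subtraction occurs only when all slacks exceed $T/M$. Hence $M/T\le W\le M\sqrt K$.

Suppose that (11) holds. In the current coordinates, with each $A\in\mathcal A$ replaced by $B^{-1/2}AB^{-1/2}$, we have
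$$\begin{gathered}\|D_uf(y)\|_1\le u^\top Au,\qquad \|f(y+u)-f(y)\|_1\le K|u|,\\ \|f(y+u)-f(y)-J(y)^\top u\|_1\le\tfrac K2|u|^2.\end{gathered}\tag{A1}$$
The first bound follows from (2). The others use $l\sqrt{W/\eta}\le K$ and $\kappa/\eta\le K$. The lemmas below assume (A1), and the proof of Proposition 1 establishes (11) by induction.

**Lemma A1.** *If a scan of $(x,u)$ finds no witness, then $\|f(x+u)-f(x)-J(x)^\top u\|_1\le\omega(|u|^2+a)$.*

**Proof.** Let $u_k=2^{-k}u$ and $j=\lceil\log_2K\rceil$. Telescoping gives
$$f(x+u)-f(x)-2^j\big(f(x+u_j)-f(x)\big)=\sum_{k=1}^j2^{k-1}D_{u_k}f(x+u_k).$$
The right side has $\ell_1$ norm at most $\omega(|u|^2/2+2/K)$. By (A1), $2^j(f(x+u_j)-f(x))$ is within $|u|^2/2$ of $J(x)^\top u$. Finally, $2/K\le a$. $\square$

For a probe, (5) gives $\bar G:=\mathbb EX=\mathbb E[\chi\nabla^2P_t\phi(x)]$. Let $\bar p$ be the probability that $x+\sqrt t\,\xi$ is clipped.

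**Lemma A2.** *For each type of probe, $\mathbb EX_{jk}^2\le C\Omega^2d^2$ and $\|\bar G\|_F\le C\Omega d$. Moreover,*
$$\pm\bar G\preceq8A+C\Omega d\,\bar p^{1/3}I\qquad\text{for every }A\in\mathcal A.$$

**Proof.** In Type III, $0\preceq S\preceq I$ and $\operatorname{rank}S\le m$, so $\|S\|_F\le\sqrt m$. For all three types, Gaussian moment bounds then give, conditionally on $t$,
$$\mathbb E|\chi|\le4,\qquad\|\chi\|_{L^4}\le C\min\{1,t/\alpha\},\qquad\big\||x|^2\big\|_{L^4}\le Cd(t+\alpha).$$
Put $Z=\Omega(|x|^2+dt+K^{-2})$. Since $\alpha\ge K^{-2}$, it follows that
$$\|\chi Z/t\|_{L^2}\le C\Omega d.\tag{A2}$$
For fixed $t,x$ and $|v|\le2$, clipping ensures that $\phi(x+\sqrt t(\xi+v))$ has $L^6$ norm at most $CZ$. Together with (A2) and Section 3.3, this proves the first two claims.

For the last claim, fix $t$, $x$ and a unit vector $v$. Let $p$ be the conditional probability that $x+\sqrt t\,\xi$ is clipped, and put $Q(\ell)=\mathbb E\phi(x+\sqrt t(\xi+\ell v))$. Differentiating the Gaussian density gives $|Q^{(4)}|\le CZ$ on $[-1,1]$.

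Let $0<\ell\le1$, and consider the three points $x+\sqrt t(\xi+j\ell v)$ for $j=-1,0,1$. If none is clipped, the second difference of $\phi$ at these points equals that of $\psi$. By (A1), its absolute value is at most $2\ell^2t\,v^\top Av$.

Otherwise, bound the second difference by a sum of terms, each being $|\phi|$ at one of the points times the indicator that one of the points is clipped. In each term, shift $\xi$ so that the indicator refers to $x+\sqrt t\,\xi$. The likelihood ratio of this shift has $L^6$ norm at most $C$. Hölder's inequality with exponents $6,6,\frac32$ bounds the expectation of the term by $CZp^{2/3}$. Taylor's formula now yields
$$|v^\top\nabla^2P_t\phi(x)v|=\frac{|Q''(0)|}t\le2v^\top Av+\frac{CZ}t\Big(\ell^2+\frac{p^{2/3}}{\ell^2}\Big).$$
Take $\ell=p^{1/6}$, or let $\ell\to0$ if $p=0$. Multiply by $|\chi|$ and take expectations. The Cauchy–Schwarz inequality, (A2), and $\mathbb Ep^{2/3}\le\bar p^{2/3}$ complete the proof. $\square$

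**Lemma A3.** *If $|\mathcal L\phi|\ge\Omega\alpha$, then $|\operatorname{tr}\bar G|\ge\Omega/(25\Lambda)$.*

**Proof.** For a smooth function $\varphi$ whose derivatives have polynomial growth, the functionals of Types II and III equal, respectively,
$$\int_{-1}^1(1-|\vartheta|)\,u^\top\nabla^2\varphi(\vartheta u)u\,d\vartheta
\quad\text{and}\quad
\frac a2\int_0^1\mathbb E\operatorname{tr}\big(S\,\nabla^2\varphi(u+\sqrt\vartheta\,v)\big)\,d\vartheta.\tag{A3}$$
For both types,
$$\mathbb E[\chi\,\varphi(x)\mid t]=\frac t\alpha\,\mathcal LP_t\varphi.$$
This is immediate when $t\le\alpha$, and follows from (5) and (A3) when $t>\alpha$. Apply it to $\varphi=\operatorname{tr}\nabla^2P_t\phi$ and integrate over $t$, using the heat equation in (5). With $t_\pm=2K^{\pm10}$, we obtain
$$20\Lambda\alpha\operatorname{tr}\bar G=\mathcal LP_{t_+}\phi-\mathcal LP_{t_-}\phi.\tag{A4}$$
For Type I, the same computation gives $20\Lambda\alpha\operatorname{tr}\bar G=P_a\phi(0)-P_{t_-}\phi(0)$.

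It remains to estimate the endpoint terms. All the evaluation points $x$ in $\mathcal L$ and in (A3) satisfy $\mathbb E|x|\le K$.

By (A1), $|\phi(x)|\le2K|x|$. Hence
$$\|\nabla^2P_{t_+}\phi(x)\|_F\le CK\big(|x|+\sqrt{dt_+}\big)/t_+,$$
which has expectation at most $1$. By (A3), $|\mathcal LP_{t_+}\phi|\le\alpha$.

Next, $|\phi(x)-\phi(x')|\le(2K+\Omega|x|+\Omega|x'|)\,|x-x'|$ and $\Omega\le2K$. Hence
$$\mathbb E|P_{t_-}\phi(x)-\phi(x)|\le CK^2\sqrt{dt_-}\le K^{-2}\le\alpha.$$
Thus $|\mathcal LP_{t_-}\phi-\mathcal L\phi|\le4\alpha$ in (A4). For Type I, $|P_{t_-}\phi(0)|\le\alpha$ because $\phi(0)=0$. In every case $|\operatorname{tr}\bar G|\ge(\Omega-5)/(20\Lambda)\ge\Omega/(25\Lambda)$. $\square$

**The exceptional event.** We use the median-of-means bound [24, Theorem 2]. Given $N\ge C\log(1/\delta')$ independent copies of a variable with variance at most $\varsigma^2$, it estimates the mean within $C\varsigma\sqrt{\log(1/\delta')/N}$ with probability at least $1-\delta'$. We take $\delta'=K^{-3}$ and exclude the following events.

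- (E1) An entry of some $\hat G$ violates this bound.
- (E2) The $N$ draws of a probe, or of line 3 of Algorithm 1, produce no witness, although each draw does so with probability greater than $3\Lambda/N$.
- (E3) A search fails, although $\Pr(\Psi(u)\ge k\tau)>3\Lambda/k$ for some $k\le n$.

Conditionally on the past, each instance has probability at most $d^2K^{-3}$. For (E3), consider the first $k$ draws, where $k$ is the smallest such index. At most $2K$ instances begin during the first $K$ queries, so their union has probability at most $2d^2K^{-2}\le\delta$. From now on we work outside this union.

**Lemma A4.** *Every cut satisfies $\operatorname{tr}G=2d$, $\|G\|_F\le Cd^2\Lambda$, and $G\preceq A+I/2$ for all $A\in\mathcal A$. If a probe returns nothing, then $|\mathcal L\phi|<\Omega\alpha$.*

**Proof.** Suppose that the probe finds no witness. By (E2), $\bar p\le3d^{-6}\Lambda^{-4}$. Put $\epsilon_1=\Omega/(240d\Lambda)$. For large $C_0$, Lemma A2 and (E1) give
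$$\pm\bar G\preceq8A+\epsilon_1I,\qquad\|\hat G-\bar G\|_F\le C\Omega d^2\sqrt{\Lambda/N}\le\epsilon_1.$$
A cut is $\hat G$ times a scalar of absolute value at most $60d\Lambda/\Omega\le1/10$. This gives its three properties.

If $|\mathcal L\phi|\ge\Omega\alpha$, Lemma A3 gives $|\operatorname{tr}\hat G|\ge\Omega/(25\Lambda)-d\epsilon_1\ge\Omega/(30\Lambda)$. So a cut is returned. $\square$

## Appendix B. Proof of the Results in Section 5

**Proof of Proposition 1.** Every $A\in\mathcal A$ satisfies $A\succeq WI$ in the original coordinates, so (11) holds when a phase starts. Suppose that it holds before a cut.

By Lemma A4, $\eta\|G-I\|_F\le1/2$. The first term of (10) is therefore positive definite, and the new matrix $B^+$ satisfies $B^+\succeq\eta WI$. In the original coordinates, Lemma A4 also gives
$$B^+\preceq(1-\eta)B+\eta(A+B/2)+\eta A\preceq4A.$$
This proves (11).

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
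$$\log\det B^+-\log\det B\ge\eta d-C\eta^2d^4\Lambda^2\ge\eta d/2.$$
The matrix $\kappa WI$ belongs to $\mathcal A$. By (11), $\log\det B$ can increase by at most $d\log(4\kappa)\le d\Lambda$ in a phase. There are thus at most $2\Lambda/\eta=2d^3\Lambda^4$ cuts.

Now let $(y,u)$ be a witness of level $\Omega\ge\omega$. By (A1), $\Omega<K$ and $|u|\le K$, so the Type II probe of level $2\Omega$ is defined. Its coefficients give $\psi(u)>\Omega\alpha$, and hence $\phi(u)\ge\Omega\alpha$. As $\phi$ is even and $\phi(0)=0$, we have $\mathcal L\phi=2\phi(u)\ge2\Omega\alpha$.

By Lemma A4, the probe returns a cut or a witness of level $2\Omega$. No witness has level $K$ or more, so a cut appears within $O(\Lambda)$ probes. Each probe costs $O(N)$ queries. $\square$

**Proof of Proposition 2.** The query count follows from Proposition 1 and the cost $O(\Lambda)$ of a scan. A witness always leads to a cut, so assume that no witness and no cut appears. Write $J=J(z)$.

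*Step 1: the stored Jacobian is accurate.* At most $d$ steps separate $z'$ from $z$, so $|z-z'|\le R$. Suppose that the condition in line 1 holds for some $v$. The second differences of the two tested pairs differ by
$$f(z+Rv)-f(z)-f(z'+Rv)+f(z').$$
The two tests and Lemma A1 give $R\,|(J-J(z'))^\top v|\le8\omega R^2\le R/48$. But both Jacobian estimates have error at most $1/8$, so $|(J-J(z'))^\top v|\ge1/4$. This is a contradiction. Hence $\|J'-\tilde J\|\le1/2$ and $\|J-\tilde J\|\le1$.

Since $|f(z)|<1/8$, we also have $c\in[\frac34,\frac54]^M$ and $|Jc-g|\le\gamma/4$.

*Step 2: the case $\beta\le\gamma$.* Put $\nu=\tilde J^\top\Sigma g$. Then $g-\tilde J\nu=\Sigma g$ and $|\Sigma g|^2+|\nu|^2=\beta^2$. Therefore $c'=c-\nu\in[\frac12,\frac32]^M$, and
$$|Jc'|\le|Jc-g|+|\Sigma g|+\|J-\tilde J\|\,|\nu|\le3\gamma.$$

*Step 3: if $\beta>\gamma$, a shifted search has a large gain.* Write $u=\sqrt a\,\Sigma^{1/2}\xi$ with $\xi\sim\mathcal N(0,I)$, and $b=\sqrt a\,\Sigma^{1/2}\xi_0$, where $|\xi_0|=1/\Lambda$. We have
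$$(Jc)^\top b\le-\frac{\sqrt a}\Lambda\Big(\beta-\frac\gamma4\Big)\le-\frac{\sqrt a\,\gamma}{2\Lambda}=-\Gamma.$$
The scan of $(z,b)$ then gives $c^\top(f(y)-f(z))\le-\Gamma+3\omega a$.

Let $\phi$ be the clipped function of line 4. Both probes returned nothing, and $\mathbb E\phi(u)$ is the Type I functional minus the Type III functional. By Lemma A4,
$$\mathbb E\phi(u)\le2\sqrt m\,\omega a.\tag{A5}$$

Let $\mathcal E$ be the event that a fresh draw $u$ produces no witness in line 3 and that $1+|\xi|\le\Lambda\sqrt d$. By (E2) and Gaussian concentration, $\Pr(\mathcal E^c)\le4d^{-6}\Lambda^{-4}$. Step 1 gives $\|J^\top\Sigma^{1/2}\|\le2$. On $\mathcal E$, Lemma A1 and $\omega R\le1/384$ imply
$$|f(y\pm u)-f(z)|\le2\sqrt a(1+|\xi|)+2\omega a(1+|\xi|)^2\le3\sqrt a(1+|\xi|)\le\tfrac18.$$
Also $|b\pm u|\le R/d$, so both steps $b\pm u$ are allowed.

For every $x$ we have the identity $F(x)-F(z)=c^\top(f(x)-f(z))+|f(x)-f(z)|^2$. On $\mathcal E$ we have $\frac12c^\top D_uf(y)=\phi(u)$, and so
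$$\frac{F(y+u)+F(y-u)}2-F(z)\le Y:=-\Gamma+3\omega a+\phi(u)+9a(1+|\xi|)^2.$$
By (A5), $\mathbb EY\le-\Gamma+6\sqrt m\,\omega a\le-\Gamma/2$. Clipping gives $\|Y\|_{L^2}\le Cd\Gamma$. On $\mathcal E$,
$$\Psi(b+u)+\Psi(b-u)\ge\min\{-Y,n\tau\}\ge-Y-\frac{Y^2}{n\tau}.$$
Since $\Psi\ge0$ and $n\tau\ge d^2\Lambda\Gamma$, it follows that
$$2\,\mathbb E\Psi(b+u)\ge\frac\Gamma2-Cd\Gamma\Pr(\mathcal E^c)^{1/2}-\frac{C\Gamma}\Lambda\ge\frac{2\Gamma}5.$$

*Step 4: the search could not have failed.* Under the law of $b+u$, its density relative to the law of $u$ is at most $e$, except with probability at most $e^{-\Lambda^2/8}$. Thus
$$\mathbb E\Psi(u)\ge e^{-1}\big(\Gamma/5-n\tau e^{-\Lambda^2/8}\big)\ge\Gamma/20.$$
On the other hand, the search failed and (E3) is excluded. Hence
$$\mathbb E\Psi(u)\le\tau+\tau\sum_{k=1}^n\Pr(\Psi(u)\ge k\tau)\le C\Lambda^2\tau=C\Gamma/\Lambda.$$
These bounds contradict each other for large $C_0$. So $\beta\le\gamma$, and Step 2 applies. $\square$

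**Proof of Theorem 1.** If line 1 of Algorithm 2 stops, then $|\nabla H(z_0)\lambda|\le1$ and $I\preceq A_\lambda$, as required.

Otherwise, optimality of $p$ gives $\nabla h_i(z_0)^\top p/|p|\ge1/4$ for every $i$. Line 2 therefore decreases every objective by at least $1/(32\kappa)$. Consider the run, without the cutoff (12), until it stops, reaches $K$ queries, or completes $\lceil1000M\Lambda\rceil$ phases.

*Dominance.* The additions in line 3 total at most $1/(32\kappa)$ for each objective. Slacks stay positive within a phase, because $s_i=\bar s_i(1-f_i)$ and $|f|\le1/4$. After $k$ subtractions,
$$h_i(z)<r_i\le h_i(z_0)-\frac{kT}{2M}\qquad\text{for all }i.$$
This proves claim 1. Assumption 2 also gives $k<2M$.

*Number of phases.* A step has Euclidean length at most $R/\sqrt{\eta W}\le\sqrt{T/\eta}$. So all iterates lie within $K^2$ of $z_0$, and all slacks are at most $K^2$.

Let $V=\sum_i\log s_i$. It equals $-M\Lambda/2$ after the first addition and never exceeds $2M\Lambda$. Additions increase it. A subtraction decreases it by at most $(T/M)\sum_i1/s_i<1$.

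Since $\log(1-x)\ge-x-\frac23x^2$ for $|x|\le1/4$, the increase of $V$ within a phase is
$$\sum_i\log(1-f_i)\ge-F+\tfrac13|f|^2.$$
Here $-F\ge0$ is the decrease of $F$ in that phase, and $|f|\ge1/8$ if the phase is complete. Summing over the phases gives
$$(\text{total decrease of }F)+\frac{\text{number of completed phases}}{192}\le3M\Lambda.\tag{A6}$$
At most $576M\Lambda$ phases are completed, so the limit on phases is not reached.

*Number of queries.* A successful search with $k$ draws decreases $F$ by at least $k\tau$. By (A6), these searches use at most
$$\frac{3M\Lambda}\tau=O\Big(\frac{\Lambda^7\sqrt m\,dM}{\gamma^2}\Big)=O\big(\Lambda^7\sqrt m\,d\,(T+Md^3)\big)$$
queries. Recomputing $\tilde J$ after every $d$ steps adds a constant factor.

By Propositions 1 and 2, there are $O(Md^3\Lambda^5)$ failed searches and phase starts. Each accounts for $O(\Lambda N)$ queries. The total is (12), which is less than $K$. Hence the run stops with an output.

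*Certificate.* By Proposition 2, $c_i'\ge1/2$, so $\hat\lambda\in\mathcal S_M$ and $W'\ge W/2\ge M/(2T)$. For every admissible tuple, (11) gives
$$\sum_i\hat\lambda_iA_i\succeq\frac1{2W'}\sum_i\frac{A_i}{\bar s_i}\succeq\frac B{8W'}=\hat B.$$
Finally, $B^{-1/2}\nabla H(\hat z)\hat\lambda=J(z)c'/W'$. Therefore
$$\|\nabla H(\hat z)\hat\lambda\|^2_{\hat B^{-1}}=\frac{8|J(z)c'|^2}{W'}\le\frac{144\gamma^2T}M\le1.$$
Undoing the normalization proves claims 2 and 3. $\square$

**Proof of Theorem 2.** Normalize as in Section 4, which replaces $\sigma$ by $\sigma/\epsilon$. The sample average satisfies Assumptions 1 and 2, and $\mathbf A$ is admissible for it. So Theorem 1 applies, and its output lies within $K^2$ of $z_0$.

Let $e_i(z)$ be the gradient error of the $i$th sample average. Take a $1/(8\kappa)$-net of this ball, and a $1/2$-net of the unit sphere of each norm $\|\cdot\|_{A_i}$. These nets have $e^{O(d\Lambda)}$ points. By the sub-Gaussian bound and a union bound, with probability at least $1-\delta$,
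$$\|e_i(z)\|_{A_i^{-1}}\le C\sigma\sqrt{\Lambda/q}\le\tfrac12$$
for every $i$ and every net point $z$, provided that the constant in $q$ is large enough. Each $e_i$ is $2\kappa$-Lipschitz and $A_i\succeq I$. Hence $\|e_i\|_{A_i^{-1}}\le1$ on the whole ball. At $\hat z$,
$$\Big\|\sum_i\hat\lambda_ie_i\Big\|^2_{A_{\hat\lambda}^{-1}}=\sup_v\sum_i\hat\lambda_i\big(2e_i^\top v-v^\top A_iv\big)\le\sum_i\hat\lambda_i\|e_i\|^2_{A_i^{-1}}\le1.$$
The triangle inequality gives $\theta_{\mathbf A}(\hat z)\le2$. Each query to the sample average costs $q$ evaluations. $\square$
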